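# Bits Through Batteries: The Capacity of the Buffer Level of an Energy Harvesting Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a transmitter with i.i.d. energy harvests and a finite buffer, whose available energy is observed by the receiver. The transmitter steers this quantity, so it forms a second channel in which the harvest acts as noise. We determine the capacity of that channel exactly, for every buffer size, when the harvest is exponential or uniform. For these two laws, the AWGN capacity with buffer state information at the receiver equals this capacity plus $\frac12\log(1+\mathsf{snr})$, within $\frac{15}{4}\mathsf{snr}^2$ nats, whatever the buffer size. For exponential harvests on the complex AWGN channel we also find the exact high SNR asymptote. Finally, for every harvest law with finite positive mean, a buffer larger than an absolute multiple of the mean carries at least 1.11 bits per slot by itself. This constant cannot be raised to 1.26.

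## I. Introduction

In models of energy harvesting links, buffer state information at the receiver (BSIR) is usually introduced as a decoding aid, like knowledge of a fading gain. Unlike a fading gain, the buffer level depends on what has been sent. How much can a transmitter communicate through the buffer level alone?

We work in the model of [1], where the receiver sees the sum of the stored energy and the latest harvest. [1] states that the BSIR capacity is $\sup\sum_s\pi_sI(X(s);W)$. This expression never exceeds the infinite buffer capacity without side information found in [2], [3]. However, the converse in [1] omits the mutual information between the message and the state sequence. That term is our subject.

[4] accounts for the term on finite alphabets. It expresses the BSIR capacity through directed information and, under further conditions, as an optimization involving the stationary battery law (compare [5]). It also gives a single letter expression for an infinite battery. [6] provides computable bounds for discrete channels. Without BSIR, [7] approximates the AWGN capacity within a constant gap, and [8] bounds it for constant harvests through the volume of the feasible inputs. The noiseless binary channel with a unit battery is characterized in [9] and computed numerically in [10]. We know of no earlier evaluation of the buffer channel for all buffer sizes, and no lower bound on it that holds for all harvest laws.

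The closest analogue is the timing channel of [11]. A single slot of our channel is a peak limited additive noise channel, solved for exponential noise in [12] and for uniform noise in [13], [14]. The new difficulty is that each output sets the peak limit for the next input. We handle this by exhibiting solutions of the Bellman equation, a method applied to other channels in [15], [16].

Section II fixes the model. Section III solves the buffer channel for exponential and uniform harvests. Section IV gives the AWGN results, and Section V treats arbitrary harvests. Section VI concludes, and the proofs are in the appendices.

## II. Model and Notation

The harvests $Y_k\ge0$ are i.i.d. copies of $Y$, with mean $\mu\in(0,\infty)$. The buffer has size $\Gamma\in(0,\infty)$ and holds $E_k$ at the start of slot $k$, with $E_1=0$. The available energy, written $\hat E_k$ in [1], is $S_k=E_k+Y_k$. The input $X_k$ uses energy $T_k=X_k^2\le S_k$, and
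$$E_{k+1}=\min\{\Gamma,S_k-T_k\},\qquad W_k=X_k+N_k .$$
The $N_k$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of the harvests. Logarithms are natural. We put
$$\gamma=\Gamma/\mu,\qquad \mathsf{snr}=\mu/\sigma^2,\qquad C_\infty=\tfrac12\log(1+\mathsf{snr}).$$

An encoder chooses $X_k$ from the message $M$ and $S^k=(S_1,\dots,S_k)$. We consider two capacities, both under vanishing average error probability:

- The *BSIR capacity* $C(\Gamma)$, where the decoder sees $(W^n,S^{n+1})$.
- The *buffer channel capacity* $B(\Gamma)$, where the decoder sees only $S^{n+1}$.

Clearly $B(\Gamma)\le C(\Gamma)$. Also, $B(\Gamma)$ does not depend on $\sigma^2$ or on the unit of energy.

Let $A_k=\min\{S_k,\Gamma\}$. The transmitter can give $E_{k+1}$ any value in $[0,A_k]$, and the receiver then reads $S_{k+1}=E_{k+1}+Y_{k+1}$. A family of distribution functions $F_a$ on $[0,a]$, $0\le a\le\Gamma$, therefore defines a Markov policy: draw $E_{k+1}$ from $F_{A_k}$ and send $X_k=\pm\sqrt{S_k-E_{k+1}}$ with an independent fair sign. Such a policy loses no energy to overflow.

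## III. Capacity of the Buffer Channel

### A. Exponential Harvests

Let $w_*\approx0.4777$ be the positive root of $w^2e^{w+1}=1$, and let
$$\rho_*=w_*+\log(1+w_*)\approx0.8681\text{ nats}\approx1.252\text{ bits}.$$

**Theorem 1.** *Let $Y$ be exponential. For every $\Gamma$, the capacity $B(\Gamma)$ is the unique $\rho\in(0,\rho_*)$ with*
$$\gamma=\int_0^\rho\frac{dw}{D_\rho(w)},\qquad D_\rho(w)=e^{-\rho-1}+we^{w-\rho}-w. \tag{1}$$
*It is achieved by the Markov policy (7). Moreover, $B(\Gamma)\sim\gamma/e$ as $\gamma\to0$, and*
$$\rho_*-B(\Gamma)\sim\frac{2\pi^2(1+w_*)}{w_*(2+w_*)\,\gamma^2}\qquad(\gamma\to\infty).$$

*Proof:* Given in Appendix B.

**Remarks:** Numerical evaluation of (1) gives half a bit per slot at $\Gamma\approx1.44\mu$ and one bit at $\Gamma\approx6.37\mu$. The optimal policy has an atom at emptying the buffer, an atom at keeping as much as possible, and a density in between.

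### B. Uniform Harvests

Let $Y$ be uniform on $[0,L]$, as in the continuous example of [1]. Take $L$ as the unit of energy and put $\ell=\Gamma/L$. Consider the equation
$$u(x)=\log\Big(1+\big(1-e^{-u(x-1)}\big)\exp\int_x^{x+1}u(t)\,dt\Big),\quad 0\le x\le\ell, \tag{2}$$
with $u=\infty$ on $(-\infty,0)$ and $u=0$ on $(\ell,\infty)$.

**Theorem 2.** *Let $Y$ be uniform on $[0,L]$. For every $\Gamma$, iterating (2) from $u=0$ on $[0,\ell]$ converges pointwise to a nonincreasing solution $u$, and*
$$B(\Gamma)=\int_0^1(1-x)u(x)\,dx .$$
*An optimal policy is given, at continuity points, by*
$$F_a(x)=\exp\Big(-\sum_{j\ge0:\ x+j<a}u(x+j)\Big). \tag{3}$$
*If $\Gamma\le L$, then*
$$B(\Gamma)=\int_0^{d_0}\frac{\log(1+e^{-t})}{\log(1+e^{t})}\,dt,\quad\text{where}\quad \int_0^{d_0}\frac{dt}{\log(1+e^t)}=\ell. \tag{4}$$

*Proof:* Given in Appendix C.

**Remarks:** For $\Gamma\le L$, policy (3) is $E_{k+1}=\min\{S_k,Z_k\}$ with $Z_k$ i.i.d. It thus truncates an i.i.d. sequence, as the Gaussian scheme of [1] does. Here the sequence specifies the energy to be kept rather than the energy to be spent.

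For small buffers, (4) gives $B(\Gamma)\sim\frac{\log2}{2}\gamma$, which is less than $\gamma/e$. So the exponential law is not always the worst noise of a given mean here, although it is for the queue of [11].

## IV. Capacity of the AWGN Channel with BSIR

### A. Low SNR

At low SNR the two channels add, and the finite buffer costs the radio nothing to first order.

**Theorem 3.** *Let $Y$ be exponential, or uniform on $[0,L]$. For every $\Gamma$ and $\sigma^2$,*
$$B(\Gamma)+C_\infty-\tfrac{15}{4}\,\mathsf{snr}^2\ \le\ C(\Gamma)\ \le\ B(\Gamma)+C_\infty .$$
*The upper bound also holds with output feedback.*

*Proof:* Given in Appendix D.

At $-20$ dB, Theorems 1–3 determine $C(\Gamma)$ within $4\times10^{-4}$ nats for all buffer sizes. They also show that $C(\Gamma)>C_\infty$ at low SNR, so the capacity expression of [1] cannot hold as stated.

*Example:* Take $\Gamma=4$ and $\sigma^2=1$ as in [1], with $Y$ uniform on $[0,4]$. Then $C_\infty\approx0.549$, while (4) gives $B(\Gamma)\approx0.51$. Let $b(t)$ be the mutual information of equiprobable antipodal signalling at SNR $t$. It is concave [18], and hard decisions give $b(8)>0.67$. Since $T_k\le8$ and the mean energy spent is 2, inequality (12) below gives $C(\Gamma)\ge B(\Gamma)+b(8)/4>0.67$.

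### B. High SNR

The other end of the SNR range can be solved on the complex channel, where $X_k\in\mathbb C$, $T_k=|X_k|^2$ and $N_k\sim\mathcal{CN}(0,\sigma^2)$. Define
$$\lambda(\tau)=\int_0^\infty e^{-y}\log(\tau+y)\,dy .$$

**Theorem 4.** *Consider the complex channel with exponential $Y$ and any fixed $\gamma>0$. There is a unique $\tau>0$ with $\lambda(\tau)<1$ and*
$$\gamma=\int_0^\tau\frac{dt}{1+t\log t-\lambda(\tau)t}.$$
*As $\mathsf{snr}\to\infty$,*
$$C(\Gamma)=\log\mathsf{snr}-\big(1-\lambda(\tau)\big)+o(1).$$

*Proof:* Given in Appendix E.

In this regime the radio already reveals the energy spent, so the next buffer reading adds a vanishing amount of information. The finite buffer costs $1-\lambda(\tau)$ nats relative to $\log(1+\mathsf{snr})$.

## V. Achievable Rate for Arbitrary Harvests

No i.i.d. harvest with finite positive mean can mask a large buffer.

**Theorem 5.** *There is an absolute constant $\gamma_0$ such that, for every harvest law with $0<\mu<\infty$, every $\Gamma\ge\gamma_0\mu$ and every $\sigma^2$,*
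$$C(\Gamma)\ge B(\Gamma)\ge0.77\text{ nats}>1.11\text{ bits}.$$
*The statement fails if $0.77$ is replaced by $\rho_*$.*

*Proof:* Given in Appendix F.

## VI. Conclusions

An observed energy buffer is a channel in its own right. We found its capacity and an optimal policy for every buffer size under exponential and uniform harvests, and deduced the BSIR capacity at low SNR. For exponential harvests on the complex channel we also found the high SNR asymptote. The same $B(\Gamma)$ is the largest rate at which a node can deliberately leak data to anyone who reads its energy gauge. For large buffers, its infimum over harvest laws lies between 1.11 and 1.26 bits per slot. We have not determined the exact value.

## Appendix A: Two Lemmas

Write $H_k=(S^k,W^{k-1})$. The first lemma is a general alphabet form of the achievability results in [4], [5]. It holds for the real and the complex channel.

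**Lemma 1.** *For any harvest law and any Markov policy,*
$$C(\Gamma)\ge\limsup_n\frac1n\sum_{k=1}^nI(X_k;W_k,S_{k+1}\mid S_k).$$
*The same bound holds for $B(\Gamma)$ with $W_k$ deleted.*

*Proof:* Realize the policy as $X_k=\phi(S_k,\Theta_k)$ with $\Theta_k$ i.i.d. uniform. Use frames of $n+1$ slots, and spend all available energy in the last slot of each frame. Every frame then starts with an empty buffer, so the frames form a memoryless channel from $\Theta^n$ to $(W^n,S^{n+1})$. The coding theorem for general alphabets [17, Ch. 7] gives
$$(n+1)C(\Gamma)\ge I(\Theta^n;W^n,S^{n+1})\ge\sum_{k=1}^nI(\Theta_k;W_k,S_{k+1}\mid H_k).$$
Given $S_k$, the triple $(\Theta_k,W_k,S_{k+1})$ is independent of $H_k$, and the outputs depend on $\Theta_k$ only through $X_k$. So the $k$th term equals $I(X_k;W_k,S_{k+1}\mid S_k)$. For $B(\Gamma)$, delete the $W$'s throughout. ∎

**Lemma 2.** *Let $Y$ have a density and finite differential entropy $h(Y)$. Given a policy $\{F_a\}$, let $q_a$ be the density of the convolution of $F_a$ with the law of $Y$. Let $V$ be a bounded measurable function, constant on $[\Gamma,\infty)$. Suppose there are constants $\rho,c_0$ such that, for all $0\le x\le a\le\Gamma$, we have $|\log q_a(x+Y)|\le c_0(1+Y)$ a.s. and*
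$$\mathbb E\big[V(x+Y)-\log q_a(x+Y)\big]=h(Y)+\rho+V(a). \tag{5}$$
*Then $\frac1n\sum_{k\le n}I(X_k;S_{k+1}\mid S_k)\to\rho$ under this policy, and $B(\Gamma)=\rho$. On the real channel, $C(\Gamma)\le\rho+C_\infty$, even with feedback.*

*Proof:* Under any code or policy, $E_{k+1}\le A_k$ and $Y_{k+1}$ is independent of $(E_{k+1},A_k)$. Hence (5) gives
$$\mathbb E[-\log q_{A_k}(S_{k+1})]-h(Y)=\rho+\mathbb EV(S_k)-\mathbb EV(S_{k+1}). \tag{6}$$
The right side sums over $k\le n$ to $n\rho+O(1)$.

*Achievability:* Under $\{F_a\}$ the left side of (6) is $I(X_k;S_{k+1}\mid S_k)$. Apply Lemma 1.

*Converse:* For a code, with or without feedback, $X_k$ and $E_{k+1}$ are functions of $(M,H_k)$. Since $S_1$ is independent of $M$,
$$I(M;W^n,S^{n+1})=\sum_{k=1}^n\big[I(M;S_{k+1}\mid H_k)+I(M;W_k\mid H_k,S_{k+1})\big].$$
The first term equals $h(S_{k+1}\mid H_k)-h(Y)$. By nonnegativity of relative entropy, it is at most the left side of (6). The second term is at most
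$$h(W_k)-h(N_k)\le\tfrac12\log(1+\mathbb ET_k/\sigma^2).$$
As $\sum_{k\le n}\mathbb ET_k\le n\mu$, the second terms sum to at most $nC_\infty$. Fano's inequality gives $C(\Gamma)\le\rho+C_\infty$. Deleting the $W$'s gives $B(\Gamma)\le\rho$. ∎

## Appendix B: Proof of Theorem 1

Take $\mu=1$, so that $\Gamma=\gamma$ and $h(Y)=1$.

*Solving (1).* For $w>0$, we have $D_\rho(w)>0$ exactly when $e^\rho<e^{-1}/w+e^w$. The right side is strictly convex, with minimum $e^{\rho_*}$ at $w_*$. Hence $D_\rho>0$ on $[0,\infty)$ for $\rho<\rho_*$, and the only zero of $D_{\rho_*}$ there is a double zero at $w_*\in(0,\rho_*)$. Also $D_\rho$ decreases in $\rho$. So the integral in (1) increases continuously from $0$ to $\infty$ on $(0,\rho_*)$, and (1) has a unique solution $\rho$.

*The function $V$.* Let $w(x)$ solve $w'=-D_\rho(w)$ with $w(0)=\rho$. By (1), it decreases to $w(\gamma)=0$. Define
$$V(0)=0,\qquad V'=w-w'=e^{-\rho-1}+we^{w-\rho}\quad\text{on }[0,\gamma].$$
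Extend $V$ and $w$ as constants beyond $\gamma$, and put $U=V+w$. Then $U$ is bounded and Lipschitz, and $U'=U-V$. Integrating $(e^{-x}U)'=-e^{-x}V$ gives
$$U(x)=\mathbb EV(x+Y).$$

*The policy.* Put
$$F_a(x)=e^{V(x)-V(a)}\big(1-e^{w(x)-\rho}+e^{-\rho-1}\big),\qquad 0\le x<a, \tag{7}$$
with $F_a=0$ below $0$ and $F_a=1$ from $a$ onward. Both factors in (7) are positive and increasing, and $F_a(a-)<1$ because $w(a)\ge0$. So $F_a$ is a distribution function on $[0,a]$.

Let $Q=e^V-e^{U-\rho}$. Then $Q(0)=0$ and, on $(0,\gamma)$,
$$Q'=e^V(V'-we^{w-\rho})=e^{V-\rho-1}.$$
Thus $F_a=e^{-V(a)}(Q+Q')$ on $(0,a)$. For $s\le a$, the output distribution function is therefore
$$\int_0^se^{x-s}F_a(x)\,dx=e^{-V(a)}Q(s).$$
The remaining mass is $e^{w(a)-\rho}$, and it is exponentially distributed above $a$. Hence
$$q_a(s)=\begin{cases}e^{V(s)-V(a)-\rho-1},&0<s<a,\\ e^{w(a)-\rho-(s-a)},&s>a.\end{cases}$$

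*Verification.* The growth condition of Lemma 2 is clear. We have
$$V(s)-\log q_a(s)-\rho-V(a)=\begin{cases}1,&s<a,\\ V(s)-U(a)+(s-a),&s>a.\end{cases}$$
Fix $x\le a$ and set $s=x+Y$. Given $s>a$, the excess $s-a$ is a unit exponential. So the second line has conditional mean $U(a)-U(a)+1=1$. This proves (5), and Lemma 2 gives $B(\Gamma)=\rho$.

*Asymptotics.* As $\rho\to0$, $D_\rho\to1/e$ uniformly on $[0,\rho]$, so $\gamma\sim e\rho$. For $\delta=\rho_*-\rho\to0$, write
$$D_\rho(w)=e^\delta D_{\rho_*}(w)+(e^\delta-1)w .$$
Near $w_*$ we have $D_{\rho_*}(w)\sim\kappa(w-w_*)^2$, with $\kappa=(2+w_*)/(2+2w_*)$. Outside any neighbourhood of $w_*$, the integrand in (1) stays bounded. Hence $\gamma\sim\pi/\sqrt{\kappa w_*\delta}$, which is the stated expansion. ∎

## Appendix C: Proof of Theorem 2

Take $L=1$, so that $\Gamma=\ell$ and $h(Y)=0$.

*Solving (2).* On nonnegative functions, the right side of (2) is nonnegative and increasing in $u$. It maps nonincreasing functions to nonincreasing functions. It is also at most $\log2+\int_x^\ell u$. By induction, the iterates increase and stay below $e^{\ell-x}\log2$ on $[0,\ell]$. Their limit $u$ is nonincreasing, and it solves (2) by monotone convergence.

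*The function $V$.* For $x\ge0$ let
$$V(x)=\int_0^xu,\qquad G(x)=\sum_{j=0}^{\lfloor x\rfloor}e^{V(x-j)},$$
and let $G=0$ on $(-\infty,0)$. We claim that
$$G(x)=e^{-u(x)}G(x+1),\qquad -1\le x\le\ell. \tag{8}$$
For $x<0$ both sides vanish. Suppose $x\ge0$ and (8) holds at $x-1$. Then
$$e^{V(x)}=G(x)-G(x-1)=(1-e^{-u(x-1)})G(x). \tag{9}$$
For $x\le\ell$, this and (2) give
$$G(x+1)=G(x)\big[1+(1-e^{-u(x-1)})e^{V(x+1)-V(x)}\big]=G(x)e^{u(x)}.$$
Induction proves (8), and with it (9) on $[0,\ell+1]$.

By (8), the function $a\mapsto\int_a^{a+1}\log G$ has derivative $u(a)$ a.e. on $[0,\ell]$. So
$$\int_a^{a+1}\log G=\rho+V(a),\qquad \rho:=\int_0^1V=\int_0^1(1-x)u(x)\,dx. \tag{10}$$

*Verification.* Since $u$ is nonnegative and nonincreasing, (3) is nondecreasing in $x$. It equals $0$ for $x<0$ and $1$ for $x\ge a$, so it defines a law on $[0,a]$.

Let $[s]_a$ be the point of $[a,a+1)$ congruent to $s$ modulo 1. By (8), $F_a(s)=G(s)/G([s]_a)$ for $s<a+1$. Therefore, for a.e. $s\in[0,a+1)$,
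$$q_a(s)=F_a(s)-F_a(s-1)=e^{V(s)}/G([s]_a).$$
In particular, $\log q_a$ is uniformly bounded there. For $x\in[0,a]$, the variable $[x+Y]_a$ is uniform on $[a,a+1)$. So the left side of (5) is $\int_a^{a+1}\log G$, and (10) proves (5). Lemma 2 gives $B(\Gamma)=\rho$.

*The case $\ell\le1$.* Put $d(x)=\int_x^\ell u$ and $d_0=d(0)$. On $[0,\ell)$, equation (2) reads $-d'=\log(1+e^d)$. This gives the equation for $d_0$ in (4). Further,
$$\rho=d_0-\int_0^\ell d(x)\,dx=\int_0^{d_0}\Big(1-\frac{t}{\log(1+e^t)}\Big)dt,$$
which is (4). ∎

## Appendix D: Proof of Theorem 3

The upper bound is part of Lemma 2. For the lower bound we use policy (7) or (3). The main step is a bound on $\mathbb ET_k^2$ that does not depend on $\Gamma$.

*A tail bound.* We show that both policies satisfy
$$\int_0^xF_a(t)\,dt\le cF_a(x),\qquad 0\le x\le a,\quad c=6.5\mu. \tag{11}$$

For (7), $V'\ge e^{-\rho-1}$ and the second factor is increasing. Hence $F_a(x-t)\le\exp(-te^{-\rho-1})F_a(x)$ for $t\ge0$. This gives (11), since $e^{\rho_*+1}<6.5$.

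For (3), with $L=1$, we first show $\rho\le1$. The variable $1+S_k-S_{k+1}$ is nonnegative. Comparing its law with the unit exponential density gives
$$I(X_k;S_{k+1}\mid S_k)=h(S_{k+1}\mid S_k)\le\mathbb E[1+S_k-S_{k+1}].$$
Averaging over $k$ gives $\rho\le1$. If $\ell\ge1$, then (9) and (10) at $a=\ell$ give
$$1\ge\rho=-\int_{\ell-1}^{\ell}\log(1-e^{-u(x)})\,dx\ge-\log(1-e^{-u(\ell-1)}).$$
So $e^{-u(x)}\le1-1/e$ for all $x\le\ell-1$. This holds trivially if $\ell<1$. Consequently, for $x\le a$,
$$F_a(x-1)=e^{-u(x-1)}F_a(x)\le(1-1/e)F_a(x).$$
Thus $\int_0^xF_a\le\sum_{j\ge0}F_a(x-j)\le eF_a(x)$. Since $eL=2e\mu<6.5\mu$, (11) follows.

*The second moment.* Write $T_k=O_k+\Delta_k$, where $O_k=(S_k-\Gamma)^+$ and $\Delta_k=A_k-E_{k+1}$. With $a=A_k$, (11) gives
$$\mathbb E[\Delta_k\mid S_k]=\int_0^aF_a\le c,\qquad \mathbb E[\Delta_k^2\mid S_k]=2\int_0^a\!\!\int_0^xF_a(t)\,dt\,dx\le2c\,\mathbb E[\Delta_k\mid S_k].$$
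Also $\mathbb EO_k^2\le2\mu\,\mathbb EO_k$. This follows from memorylessness in the exponential case and from $O_k\le2\mu$ in the uniform case. Hence
$$\mathbb ET_k^2\le(2\mu+2c)\,\mathbb EO_k+2c\,\mathbb E\Delta_k\le15\mu\,\mathbb ET_k .$$

*The rate.* Splitting $X_k$ into its energy and its sign gives
$$I(X_k;W_k,S_{k+1}\mid S_k)\ge I(T_k;S_{k+1}\mid S_k)+I(X_k;W_k\mid T_k,S_k).$$
The first term equals $I(X_k;S_{k+1}\mid S_k)$. Lemmas 1 and 2 then give
$$C(\Gamma)\ge B(\Gamma)+\liminf_n\frac1n\sum_{k=1}^n\mathbb E\,b(T_k/\sigma^2). \tag{12}$$
By [18], $b'(t)=\frac12\big(1-\mathbb E\tanh(t+\sqrt tZ)\big)$ with $Z$ standard normal. As $\tanh$ is odd and 1-Lipschitz, $b'(t)\ge(1-t)/2$. So $b(t)\ge t/2-t^2/4$.

No energy overflows, so $\frac1n\sum_{k\le n}\mathbb ET_k\to\mu$. The last term of (12) is therefore at least $\frac12\mathsf{snr}-\frac{15}4\mathsf{snr}^2$. Finally, $\frac12\mathsf{snr}\ge C_\infty$. ∎

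## Appendix E: Proof of Theorem 4

Take $\mu=1$. The minimum of $1+t\log t-\lambda t$ over $t>0$ is $1-e^{\lambda-1}$. It is positive for $\lambda<1$, and for $\lambda=1$ there is a double zero at $t=1$. The function $\lambda(\tau)$ increases to infinity, and $\lambda(1)\le\log2<1$. So the integral in the theorem increases continuously from $0$ to $\infty$ on $\{\tau>0:\lambda(\tau)<1\}$. This determines $\tau$. Write $\lambda=\lambda(\tau)$.

Let $t(x)$ solve $t'=1+t\log t-\lambda t$ with $t(0)=0$, so that $t(\gamma)=\tau$. Set $t(x)=\tau+x-\gamma$ for $x>\gamma$. For $x>0$ define
$$U(x)=\int_0^{\min\{x,\gamma\}}(\lambda-\log t(v))\,dv,\qquad V(x)=U(x)+\log t(x)-\lambda,$$
and let $U=0$ on $(-\infty,0]$. Since $t(x)\sim x$ at $0$, the function $U$ is bounded and uniformly continuous, and $V(Y)$ is integrable. We have
$$e^{\lambda+V(s)}=\int_0^se^{U(v)}dv\quad(s>0),\qquad \mathbb EV(x+Y)=U(x)\quad(0\le x\le\gamma). \tag{13}$$
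The first identity follows from $(te^U)'=e^U$, and it shows that $V$ is increasing. In the second, both sides solve $f'=f-V$ on $(0,\gamma)$, and they agree at $\gamma$ by the definition of $\lambda$.

*Achievability:* Given $S_k=s$, let $X_k$ have density $\pi^{-1}e^{U(s-|x|^2)-V(s)-\lambda}$ on $|x|^2\le s$. By (13),
$$h(X_k\mid S_k)=r_k:=\log\pi+\lambda+\mathbb EU(E_k)-\mathbb EU(E_{k+1}).$$
Since $I(X_k;W_k\mid S_k)\ge h(X_k\mid S_k)-\log(\pi e\sigma^2)$, Lemma 1 gives $C(\Gamma)\ge\log\mathsf{snr}+\lambda-1$.

*Converse:* For any code, define $r_k$ by the same expression and put $\delta_k=\big||W_k|^2-T_k\big|$. Then
$$\mathbb E\delta_k\le2\sigma\sqrt{\gamma+1}+\sigma^2=:\epsilon^2 .$$
Given $S_k=s$, compare the law of $W_k$ with the density proportional to
$$\exp\{U(s-|w|^2)-(|w|^2-s)^+/\epsilon\}.$$
Its normalizing constant is $\pi(e^{\lambda+V(s)}+\epsilon)$. Using (13) and $V(S_k)\ge V(Y_k)$, we get
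$$h(W_k\mid S_k)\le r_k+\mathbb E\log(1+\epsilon e^{-\lambda-V(Y)})+\mathbb E\big|U(S_k-|W_k|^2)-U(S_k-T_k)\big|+\epsilon .$$
The last three terms vanish as $\sigma\to0$, uniformly in $k$ and in the code. For the first of them use dominated convergence. For the second use $\mathbb P(\delta_k>\epsilon)\le\epsilon$ and the uniform continuity of $U$. Hence
$$I(M;W_k\mid H_k)\le r_k-\log(\pi e\sigma^2)+o(1).$$

Next let $Z_k=S_{k+1}-\min\{\gamma,S_k-|W_k|^2\}$, so that $|Z_k-Y_{k+1}|\le\delta_k$. Comparing its law with the density $e^{-z^+-z^-/\epsilon}/(1+\epsilon)$ gives
$$I(M;S_{k+1}\mid H_k,W_k)\le h(Z_k)-1\le2\epsilon+\epsilon^2 .$$
Sum both bounds over $k$ and apply Fano's inequality. ∎

## Appendix F: Proof of Theorem 5

The last assertion follows from Theorem 1, since $B(\Gamma)<\rho_*$ for exponential harvests. We prove the lower bound.

*One slot.* We use an atom plus an exponential as input, with an exponential decoding metric, in the spirit of [11]. Let $\Delta^*$ equal $0$ with probability $3/5$ and have density $\frac4{25}e^{-2t/5}$ on $t>0$. Its mean is 1. Let $g(y)=e^{-4y/5}\mathbf 1\{y\ge0\}$. Then
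$$\psi(z):=\mathbb Eg(z+\Delta^*)=\begin{cases}\frac{11}{15}e^{-4z/5},&z\ge0,\\[2pt] \frac2{15}e^{2z/5},&z<0.\end{cases}$$
For $t,y\ge0$ define
$$m(t,y)=\log\frac{g(y)}{\psi(y-t)}=\log\tfrac{15}{11}-\tfrac45t+\mathbf 1\{t>y\}\big[\log\tfrac{11}2+\tfrac65(t-y)\big].$$
Its average over the input is
$$\bar m(y):=\mathbb E\,m(\Delta^*,y)=\log\tfrac{15}{11}-\tfrac45+\tfrac25\big(3+\log\tfrac{11}2\big)e^{-2y/5}.$$
This function is convex, varies by less than 2 on $[0,\infty)$, and satisfies $\bar m(1)>0.7716$.

Fix $\epsilon=10^{-4}$. Let $\Delta$ have the law of $\Delta^*$ conditioned on $\Delta^*\le J$, and let $p=\mathbb P(\Delta^*\le J)$. Since $|m(t,y)|\le3+2t$, we can fix an absolute constant $J$ such that
$$\mathbb E\,m(\Delta,y)+\log p\ge\bar m(y)-\epsilon\qquad\text{for all }y\ge0.$$
Then $\eta=1-\mathbb E\Delta>0$ is also an absolute constant.

Now take any harvest law. Put $K=\mu/\epsilon$ and $Y'=\min\{Y,K\}$, and choose the unit of energy so that $\mathbb EY'=1$. Then $\mu\ge1$ and $\mathbb P(Y\ne Y')\le\epsilon$. Jensen's inequality gives $\mathbb E\bar m(Y)\ge\bar m(1)-2\epsilon$.

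For every $z$ we have $p\,\mathbb Eg(z+\Delta)\le\psi(z)$. Apply the Donsker–Varadhan inequality to the function $\log\big(p\,g(z+t)/\psi(z)\big)$, with $\Delta$ independent of $Y$. It gives
$$I(\Delta;Y-\Delta)\ge\mathbb E\,m(\Delta,Y)+\log p\ge\bar m(1)-3\epsilon>0.771. \tag{14}$$

*The buffer.* Use the policy $E_{k+1}=(A_k-\Delta_k)^+$, where the $\Delta_k$ are i.i.d. copies of $\Delta$. In every state $s$ with $\min\{s,\Gamma\}\ge J$, the information $I(X_k;S_{k+1}\mid S_k=s)$ equals the left side of (14).

It remains to show that $A_k<J$ is rare, for which we use Kingman's drift argument [19]. The deficit $R_k=\Gamma-A_k$ satisfies $R_{k+1}\le(R_k+\Delta_k-Y'_{k+1})^+$. Since $\mathbb E(\Delta-Y')^2\le J+K$,
$$\mathbb ER_{k+1}^2\le\mathbb ER_k^2-2\eta\,\mathbb ER_k+J+K .$$
Sum over $k$ and use Markov's inequality. For $\gamma>J$,
$$\limsup_n\frac1n\sum_{k=1}^n\mathbb P(A_k<J)\le\frac{J+K}{2\eta(\Gamma-J)}\le\frac{J+1/\epsilon}{2\eta(\gamma-J)},$$
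where the last step uses $\mu\ge1$. Choose $\gamma_0>J$ so that the right side is at most $10^{-3}$ for $\gamma\ge\gamma_0$. Lemma 1 then gives $B(\Gamma)\ge0.771\times0.999>0.77$. ∎
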